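# Sharp Convergence Bounds for Inexact Chebyshev and Richardson Iterative Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preconditioned Chebyshev or second-order Richardson iteration is inexact when its inner systems are solved only to a relative residual $\delta\in(0,1)$. Golub and Overton bounded the error of the inexact Chebyshev method for a diagonalizable preconditioned matrix. Their bound tends to zero only if $\delta<1/\kappa$, where $\kappa$ is the ratio of the extreme eigenvalue moduli. We replace it by upper and lower bounds with the same convergence factor $R$, for every nonsingular system and preconditioner. When $R<1$, the constant in the upper bound depends on the matrices only through $R$, and an example attains it in the first-order limit. The lower bound allows complex inner errors. For a real system it also holds with real errors after the system is duplicated, and in several cases without duplication.

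We deduce a necessary and sufficient condition for convergent parameters to exist. If the system and preconditioner are symmetric positive definite, they exist up to a tolerance independent of $\kappa$. When residuals are measured in the norm induced by the inverse preconditioner, we obtain closed formulas for the symmetric and skew-symmetric iterations, and these show the benefit of overestimating the spectrum.

## 1. INTRODUCTION

The convergence of the Chebyshev and second-order Richardson methods for $Ax=b$, with a splitting $A=M-N$, is governed by the eigenvalues of $M^{-1}A$; see Golub and Varga (1961) and Manteuffel (1977). This theory assumes that systems with matrix $M$ are solved exactly. Often they are treated by an inner iteration, which stops once its residual has been reduced by a factor $\delta$. We ask how fast the outer iteration converges under the least favourable inner errors.

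Golub and Overton (1987, Theorem 1) gave an upper bound for the Chebyshev method when $M^{-1}A$ is diagonalizable. Giladi, Golub and Keller (1998) used a bound of the same type to study tolerances that vary from step to step. Van den Eshof and Sleijpen (2004) treated inexact matrix-vector products. Pasechnyuk-Vilensky and Takáč (2026) determined, for symmetric problems, the first-order sensitivity of several realizations of the Chebyshev polynomial. We know of no matching upper and lower bounds for the nonsymmetric iteration at a fixed tolerance.

Our tools come from control theory. Lemma 1 below is a form of the small gain argument of Zames (1966), and the set which replaces the spectrum is a spectral value set. It is known that constant complex perturbations destabilize a stationary system as readily as time-varying ones; see Hinrichsen and Son (1991) and Hinrichsen and Pritchard (2005). The asymptotic factor of a stationary recurrence can be deduced from that principle, for which we claim no novelty. What we add is a two-sided estimate at every step of the Chebyshev method, with an explicit constant involving neither the dimension nor the eigenvectors, together with the resulting thresholds and parameter choices. For the powers of one fixed matrix, pseudospectral estimates of this kind are described by Trefethen and Embree (2005).

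The symmetric case with $M=I$ is also a problem of minimization with relative gradient errors. Control-theoretic analyses of inexact gradient methods include Lessard, Recht and Packard (2016), Gannot (2022) and Gürbüzbalaban (2025). For other methods, and $\delta\le1/3$, Vasin et al. (2025) obtained $O(\sqrt\kappa+\delta\kappa)$ steps per digit, and Vasin, Tyurin and Gasnikov (2026) obtained $O(\sqrt\kappa+\delta^2\kappa)$. Vasin and Gasnikov (2026) proved a lower bound for all span methods, using the discs of our Section 3 and a duplication of eigenvalues. Our lower bounds concern the Chebyshev and Richardson methods only, and we do not claim that these are optimal among all methods.

Section 2 contains the main result, Theorem 1, and compares it with the bound of Golub and Overton. Sections 3 and 4 specialize it to the symmetric and skew-symmetric iterations. Section 5 treats the Richardson method, and Section 6 the total work. Section 7 gives an example in which the upper bound is an equality.

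Norms are Euclidean unless stated otherwise. The Chebyshev polynomials of the first and second kinds are written $T_k$ and $U_k$.

## 2. THE GENERAL INEXACT CHEBYSHEV METHOD

Let $A$ and $M$ be nonsingular $n\times n$ matrices, real or complex. Put $B=AM^{-1}$, and denote its eigenvalues by $\lambda_j$. The parameters $\ell,u$ either satisfy $0<\ell<u$ or form a nonreal conjugate pair with positive real part. With $\alpha=2/(\ell+u)$ and $\mu=(u+\ell)/(u-\ell)$, the method is

$$x_1=x_0+\alpha z_0,\qquad x_{k+1}=x_{k-1}+\omega_{k+1}(\alpha z_k+x_k-x_{k-1}),\quad k\ge1, \tag{2.1}$$

where $\omega_{k+1}=2\mu T_k(\mu)/T_{k+1}(\mu)$ and

$$Mz_k=r_k+q_k,\qquad r_k=b-Ax_k,\qquad \|q_k\|\le\delta\|r_k\|,\qquad 0<\delta<1. \tag{2.2}$$

The quantity to be estimated is

$$G_k=\sup \|r_k\|/\|r_0\|,$$

taken over all complex $r_0\ne0$ and all complex inner errors satisfying (2.2). For real $A$ and $M$, the supremum over real vectors is denoted by $G_k^{\mathbb R}$. Clearly $G_k^{\mathbb R}\le G_k$.

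Let $w+w^{-1}=2\mu$ with $|w|>1$, and set $\beta=w^{-2}$ and $h=\alpha(1+\beta)$. Then $-1<\beta<1$ and $2T_k(\mu)=w^k(1+\beta^k)$, so that

$$\omega_{k+1}=(1+\beta)\frac{1+\beta^k}{1+\beta^{k+1}},\qquad 1-\omega_{k+1}=-\beta\,\frac{1+\beta^{k-1}}{1+\beta^{k+1}}.$$

We also admit the limit $\ell=u$, where $\beta=0$ and $\beta^0=1$. This is the first-order Richardson method.

For any given run we may write $q_k=\Delta_kr_k$ with $\|\Delta_k\|\le\delta$. Define

$$(\mathcal Ly)_k=h^{-1}\big[(1+\beta)y_k-y_{k+1}-\beta y_{k-1}\big].$$

By (2.1), the vectors $f_k=(1+\beta^k)r_k$ satisfy

$$f_0=2r_0,\qquad f_1=(1+\beta)r_0-hB(I+\Delta_0)r_0,\qquad (\mathcal Lf)_k=B(I+\Delta_k)f_k,\quad k\ge1. \tag{2.3}$$

For complex $\lambda$, let $\rho(\lambda)$ be the larger modulus of the roots of

$$\zeta^2-(1+\beta-h\lambda)\zeta+\beta=0. \tag{2.4}$$

Thus $\rho(0)=1$, and $\rho$ takes its least value $|\beta|^{1/2}$ on the segment joining $\ell$ and $u$. Solving (2.4) for $\lambda$ gives

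$$\lambda(\zeta)=(1+\beta-\zeta-\beta/\zeta)/h.$$

For $S>|\beta|^{1/2}$, the set $E_S=\{\lambda:\rho(\lambda)\le S\}$ is therefore a closed ellipse with foci $\ell,u$ and centre $d=1/\alpha$. Its horizontal and vertical semi-axes $a_1,a_2$ satisfy

$$a_1=\frac{S+\beta/S}{h},\qquad a_2=\frac{S-\beta/S}{h},\qquad S=\frac{a_1+a_2}{d+\sqrt{\ell u}}. \tag{2.5}$$

The exact method is governed by the smallest such ellipse containing the spectrum. For the inexact method we introduce

$$\Omega=\{\lambda:\ \|(\lambda I-B)s\|\le\delta\|Bs\|\ \text{ for some } s\in\mathbb C^n,\ s\ne0\},\qquad R=\max_{\lambda\in\Omega}\rho(\lambda). \tag{2.6}$$

Equivalently, $\Omega$ consists of the eigenvalues of all matrices $B(I+\Delta)$ with $\|\Delta\|\le\delta$. It is compact, and it contains the discs $|\lambda-\lambda_j|\le\delta|\lambda_j|$. Hence $R>|\beta|^{1/2}$, and $\rho(\lambda_j)<R$ for every $j$.

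**LEMMA 1** *Suppose that $(\mathcal Ly)_k=B(y_k+g_k)$ for all integers $k<m$, negative ones included, and that $\sum_{k\le m}R^{-2k}\|y_k\|^2<\infty$. Then*

$$\delta^2\sum_{k\le m}R^{-2k}\|y_k\|^2\le\sum_{k<m}R^{-2k}\|g_k\|^2. \tag{2.7}$$

*Proof* Put $g_k=0$ for $k\ge m$ and continue $y_k$ by the recurrence. The eigenvalues of its companion matrix are the roots of (2.4) with $\lambda=\lambda_j$, and these have modulus less than $R$. So $R^{-k}y_k$ is square summable over all integers. The same holds for $R^{-k}g_k$, since $g=B^{-1}\mathcal Ly-y$.

The series $\hat y=\sum y_k\zeta^{-k}$ and $\hat g=\sum g_k\zeta^{-k}$ thus converge in $L^2$ on $|\zeta|=R$. The function $s=B^{-1}\hat y$ satisfies

$$Bs=\hat y,\qquad(\lambda(\zeta)I-B)s=\hat g.$$

If $|\zeta|>R$ then $\lambda(\zeta)\notin\Omega$. By continuity, $\|(\lambda(\zeta)I-B)s\|\ge\delta\|Bs\|$ for all vectors $s$ when $|\zeta|=R$. Therefore $\delta\|\hat y\|\le\|\hat g\|$ almost everywhere, and Parseval's identity gives (2.7). □

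The initial residual still has to be accounted for. We do this by supplying the iteration with an infinite past, during which the inner solver returns zero and the residual does not move. The contribution of this past to (2.7) does not depend on $B$.

**LEMMA 2** *Let $\|\Delta_k\|\le\delta$ for all $k\ge0$, and let $m\ge1$.*

*(a) If $v_k=0$ for $k\le0$ and $(\mathcal Lv)_k=B(I+\Delta_k)v_k+Bp_k$ for $k\ge0$, then*

$$\|v_m\|\le\delta^{-1}\sum_{j=0}^{m-1}R^{m-j}\|p_j\|.$$

*(b) If $R<1$, $y_k=r_0$ for $k\le0$, and $(\mathcal Ly)_k=B(I+\Delta_k)y_k$ for $k\ge0$, then*

$$\|y_m\|\le KR^m\|r_0\|,\qquad K=\frac{R\sqrt{1-\delta^2}}{\delta\sqrt{1-R^2}}. \tag{2.8}$$

*Proof* (a) By linearity we may assume that only one vector $p_j$ is nonzero. Then $v_k=0$ for $k\le j$. Apply Lemma 1 with $g_k=0$ for $k<j$, $g_j=p_j$, and $g_k=\Delta_kv_k$ for $k>j$. For $j<k<m$, the term on the right of (2.7) is at most the corresponding term on the left. Removing these terms leaves $\delta^2R^{-2m}\|v_m\|^2\le R^{-2j}\|p_j\|^2$.

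(b) Since $\mathcal L$ annihilates constants, Lemma 1 applies with $g_k=-r_0$ for $k<0$ and $g_k=\Delta_ky_k$ for $k\ge0$. Removing the terms with $0\le k<m$ leaves

$$\delta^2R^{-2m}\|y_m\|^2\le(1-\delta^2)\|r_0\|^2\sum_{k<0}R^{-2k}=\frac{(1-\delta^2)R^2}{1-R^2}\|r_0\|^2.\qquad\square$$

Now let $y_k$ be defined by the recurrence in (b), whatever the value of $R$. Put $v_k=f_k-y_k-\beta^kr_0$ for $k\ge0$ and $v_k=0$ for $k<0$. From (2.3) we have $v_0=v_1=0$. Since $\mathcal L$ also annihilates the sequence $\beta^k$, part (a) applies with $p_0=0$ and $p_j=\beta^j(I+\Delta_j)r_0$ for $j\ge1$. Counting $\beta^mr_0$ as the term $j=m$, we obtain

$$\|f_m-y_m\|\le\frac{1+\delta}{\delta}\sum_{j=1}^{m}R^{m-j}|\beta|^j\|r_0\|\le\frac{(1+\delta)|\beta|}{\delta(R-|\beta|)}R^m\|r_0\|. \tag{2.9}$$

If $R<1$, then $y_m$ is bounded by (2.8). If $R\ge1$, we apply (a) to $y_k-r_0$, with $p_j=(I+\Delta_j)r_0$, and find

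$$\|y_m\|\le\big(1+m(1+\delta)/\delta\big)R^m\|r_0\|. \tag{2.10}$$

For a lower bound, take $\lambda\in\Omega$ and $s$ as in (2.6). Put $v=Bs$ and $g=(\lambda I-B)s$, so that $\|g\|\le\delta\|v\|$ and $B(v+g)=\lambda v$. If $\zeta_1,\zeta_2$ are the roots of (2.4), then (2.3) shows that

$$r_k=P_k(\lambda)v,\qquad q_k=P_k(\lambda)g,\qquad P_k(\lambda)=\frac{\zeta_1^k+\zeta_2^k}{1+\beta^k}, \tag{2.11}$$

is an admissible run. Choosing $\rho(\lambda)=R$ gives $|\zeta_1|=R$ and $|\zeta_2|=|\beta|/R<R$. Together with (2.8)–(2.10), this proves:

**THEOREM 1** *Let $A$ and $M$ be nonsingular, let $0<\delta<1$, and define $R$ by (2.6). Then $\lim G_k^{1/k}=R$. The inexact Chebyshev method converges for all complex starting vectors and admissible inner errors if and only if $R<1$. In that case, for every $k\ge1$,*

$$\frac{R^k-(|\beta|/R)^k}{1+\beta^k}\ \le\ G_k\ \le\ \frac{C\,R^k}{1+\beta^k}, \tag{2.12}$$

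*where*

$$C=\frac{R\sqrt{1-\delta^2}}{\delta\sqrt{1-R^2}}+\frac{(1+\delta)|\beta|}{\delta(R-|\beta|)}\ \le\ \frac{3R}{\delta(1-R)}.\qquad\square$$

The last inequality uses $|\beta|<R^2$. The proof of the upper bound needs only the inclusion $\Omega\subset E_R$, so it remains valid with $R$ replaced by any $S\in[R,1)$. An enclosure of $\Omega$ is therefore enough in practice. The matrix $B$ may be defective.

The upper bound covers real iterations. The next lemma gives conditions under which the lower bound does too. Case (b) corresponds to the role of the second singular value in the real stability radius (Qiu et al. (1995)).

**LEMMA 3** *Let $A$ and $M$ be real and let $\lambda\in\Omega$. Then $G_k^{\mathbb R}\ge|P_k(\lambda)|$ for all $k$ in each of the following cases:*

*(a) $\lambda$ is real;*

*(b) the inequality in (2.6) holds on a two-dimensional subspace of $\mathbb C^n$;*

*(c) $B$ is normal, and $|\lambda-\lambda_j|\le\delta|\lambda_j|$ for a nonreal eigenvalue $\lambda_j$.*

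*Proof* In case (a), the inequality involves a real symmetric form. So $s$ may be chosen real, and the run (2.11) is real.

In the other cases we can arrange that $g^Tg=\delta^2v^Tv$. In (b), this is one homogeneous quadratic equation in two complex unknowns, so it has a nonzero solution. In (c), take an eigenvector $s$ for $\lambda_j$. It is orthogonal to $\bar s$, and both sides vanish.

For any complex $\gamma$ we have $2\|\mathrm{Re}(\gamma g)\|^2=|\gamma|^2\|g\|^2+\mathrm{Re}(\gamma^2g^Tg)$, and likewise for $v$. Hence $\|\mathrm{Re}(\gamma g)\|\le\delta\|\mathrm{Re}(\gamma v)\|$. The real and imaginary parts of (2.11) are thus both admissible runs. Adding their squared norms gives $|P_k(\lambda)|^2\|v\|^2\le(G_k^{\mathbb R})^2\|v\|^2$. □

The duplicated pair $A\oplus A$, $M\oplus M$ has the same set $\Omega$ and satisfies (b) at every point of it. Theorem 1 therefore holds for this pair with real errors. For an individual real pair to which Lemma 3 does not apply, we assert only the upper bound on $G_k^{\mathbb R}$.

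We can now extend Manteuffel's criterion for the existence of convergent parameters.

**COROLLARY 1** *Parameters $\ell,u$ with $R<1$ exist if and only if every $\lambda_j$ has positive real part and*

$$\delta^2<1-\nu^2,\qquad \nu=\max_{0\ne x\in\mathbb C^n}\frac{|\mathrm{Im}\,(Mx)^*Ax|}{\|Mx\|\,\|Ax\|}. \tag{2.13}$$

*Proof* The sets $E_S$ with $S<1$, taken over all parameters, are the ellipses in the open right half plane that are symmetric about the real axis. Every compact subset of that half plane lies in one of them. By continuity of the eigenvalues of $B(I+t\Delta)$ for $0\le t\le1$, the set $\Omega$ lies in the half plane exactly when the spectrum does and $\Omega$ misses the imaginary axis. The latter condition is (2.13), because for $s=Mx$,

$$\min_{y\in\mathbb R}\|(iyI-B)s\|^2=\|Ax\|^2-\frac{(\mathrm{Im}\,(Mx)^*Ax)^2}{\|Mx\|^2}.\qquad\square$$

We end the section by comparing these results with the earlier bound. Suppose that $\ell\ne u$ and $M^{-1}A=V\Lambda V^{-1}$, with $\Lambda$ diagonal. Put $e_k=x-x_k$ and

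$$\Sigma=I-\alpha\Lambda=\mathrm{diag}(\sigma_j),\qquad \epsilon=\delta\alpha\|V^{-1}M^{-1}\|\,\|AV\|.$$

Let $H(t)=(|t-1|+|t+1|)/2$, and write $\hat H=\max_jH(\mu\sigma_j)=(\hat\rho+\hat\rho^{-1})/2$ with $\hat\rho\ge1$. Theorem 1 of Golub and Overton bounds $\|V^{-1}e_k\|/\|V^{-1}e_0\|$ by $\tau_k/|T_k(\mu)|$, where $\tau_k$ solves their equation (2.33):

$$\tau_k=\hat\rho^k+2\epsilon|\mu|\sum_{j=0}^{k-1}(k-j)\hat\rho^{k-j-1}\tau_j. \tag{2.14}$$

This can be lowered at every step using the same data. The vectors $\phi_k=T_k(\mu)V^{-1}e_k$ satisfy $\phi_1=\mu\Sigma\phi_0+g_0$ and $\phi_{k+1}=2\mu\Sigma\phi_k-\phi_{k-1}+2g_k$, where

$$g_k=-\mu\alpha T_k(\mu)V^{-1}M^{-1}q_k,\qquad\|g_k\|\le\epsilon|\mu|\,\|\phi_k\|.$$

Consequently

$$\phi_k=T_k(\mu\Sigma)\phi_0+U_{k-1}(\mu\Sigma)g_0+2\sum_{j=1}^{k-1}U_{k-1-j}(\mu\Sigma)g_j. \tag{2.15}$$

Writing $t=(\zeta+\zeta^{-1})/2$ and expanding in powers of $\zeta$ gives $|T_k(t)|\le T_k(H(t))$ and $|U_k(t)|\le U_k(H(t))$. The scalars $\phi_k=T_k(\hat H+\epsilon|\mu|)$ satisfy (2.15) with $\mu\Sigma$ replaced by $\hat H$ and $g_j=\epsilon|\mu|\phi_j$. By induction they majorize the ratios $\|\phi_k\|/\|\phi_0\|$ of any run. A second induction compares them with (2.14), using $T_k(\hat H)\le\hat\rho^k$ and $U_{k-1}(\hat H)\le k\hat\rho^{k-1}$. The comparison is strict, since the term $j=0$ carries only half the weight. We obtain:

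**THEOREM 2** *If $M^{-1}A$ is diagonalizable and $\ell\ne u$, then for $k\ge1$,*

$$\frac{\|V^{-1}e_k\|}{\|V^{-1}e_0\|}\le\frac{T_k(\hat H+\epsilon|\mu|)}{|T_k(\mu)|}<\frac{\tau_k}{|T_k(\mu)|}.\qquad\square$$

Neither of these bounds can tend to zero unless

$$\hat H+\epsilon|\mu|<H(\mu). \tag{2.16}$$

Now $H$ has Lipschitz constant one, so $H(\mu)-\hat H\le|\mu|\alpha\min|\lambda_j|$. Also $\epsilon\ge\delta\alpha\|\Lambda\|$. Whatever the parameters, the bound of Golub and Overton therefore establishes convergence only when

$$\delta<1/\kappa,\qquad \kappa=\max|\lambda_j|/\min|\lambda_j|. \tag{2.17}$$

The true range (2.13) can be far larger, as we show next.

## 3. THE SYMMETRIC CASE OF THE CHEBYSHEV METHOD

Let $A$ and $M$ be real symmetric positive definite. Order the eigenvalues as $\lambda_1\le\dots\le\lambda_n$, and let $\chi$ be the condition number of $M$.

**THEOREM 3** *If $\delta<2\sqrt\chi/(1+\chi)$, there are parameters with $R<1$, whatever the value of $\kappa$. No larger threshold depending only on $\chi$ is valid, even for real errors.*

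*Proof* The matrix $M^{-1}$ is a positive multiple of $I+F$, where $F$ is symmetric and $\|F\|=(\chi-1)/(\chi+1)$. Since $(Mx)^*M^{-1}Ax=x^*Ax$ is real,

$$\mathrm{Im}\,(Mx)^*Ax=-\mathrm{Im}\,(Mx)^*FAx.$$

Hence $\nu\le\|F\|$, and Corollary 1 gives the first assertion.

For the second, take $M=\mathrm{diag}(1,\chi)$, $y=(1,1)^T/\sqrt2$ and $A=M+(\kappa-1)M^{1/2}yy^TM^{1/2}$. Then $B=I+(\kappa-1)\Pi$, where $\Pi=M^{1/2}yy^TM^{-1/2}$ is a projector of norm $(1+\chi)/(2\sqrt\chi)$. As $\kappa\to\infty$,

$$B(i\sqrt\kappa\,I-B)^{-1}=\frac{I-\Pi}{i\sqrt\kappa-1}+\frac{\kappa\,\Pi}{i\sqrt\kappa-\kappa}\ \longrightarrow\ -\Pi.$$

If $\delta\|\Pi\|>1$, it follows that $i\sqrt\kappa\in\Omega$ for large $\kappa$, and no parameters give $R<1$. Duplication makes this an example with real errors. □

For the rest of the section we assume that $B$ itself is symmetric. This holds when $A$ and $M$ commute. It also holds when residuals, including those in (2.2), are measured in the norm $\|M^{-1/2}\cdot\|$, since we may then multiply $A$, $M$ and $b$ on the left by $M^{-1/2}$. A Euclidean test with tolerance $\delta$ implies the weighted test with tolerance $\delta\sqrt\chi$. So the upper bounds on $R$ below apply to the Euclidean test in general, with $\delta\sqrt\chi$ in place of $\delta$, provided $\delta\sqrt\chi<1$.

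For normal $B$, expansion in an orthonormal eigenbasis shows that $\Omega$ is exactly the union of the discs $|\lambda-\lambda_j|\le\delta|\lambda_j|$; compare Eisenstat and Ipsen (1998). We need to enclose such discs in an ellipse.

**LEMMA 4** *Fix two foci at distance $2c>0$. Let a disc of radius $\eta>0$ have its centre on the line through them, at distance $p$ from their midpoint. The smallest ellipse with these foci containing the disc has major semi-axis*

$$a(p,\eta,c)=\begin{cases}p+\eta,&p(p+\eta)\ge c^2,\\[2pt] c\sqrt{1+\eta^2/(c^2-p^2)},&p(p+\eta)<c^2.\end{cases}$$

*The second expression is an upper bound for $a(p,\eta,c)$ whenever $p<c$.*

*Proof* Let the major semi-axis be $a\ge\max(c,p)$. The squared distance from the centre of the disc to the boundary point with axial coordinate $at$, $|t|\le1$, is

$$c^2t^2-2apt+p^2+a^2-c^2.$$

If $ap\ge c^2$, its minimum is $(a-p)^2$. Otherwise it is the unconstrained minimum $(a^2-c^2)(1-p^2/c^2)$, which is a lower bound in every case. Equating the minimum to $\eta^2$ gives the result. □

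All the discs lie in the convex hull of the first and the last. For real foci and $c=(u-\ell)/2$, equation (2.5) therefore gives

$$R=\frac{a+\sqrt{a^2-c^2}}{d+\sqrt{d^2-c^2}},\qquad a=\max_{j=1,n}a\big(|d-\lambda_j|,\ \delta\lambda_j,\ c\big). \tag{3.1}$$

Golub and Overton fixed the centre at $d=(\lambda_1+\lambda_n)/2$ and varied $c$. They found underestimation of the spectrum helpful for large $\delta$ and $\kappa$, while their bound allowed no conclusion about overestimation. Let $p=(\lambda_n-\lambda_1)/2>0$, so that underestimation means $c<p$. For $c^2\le p(p+\delta\lambda_n)$ and $0<c<d$, we have $a=p+\delta\lambda_n$ and

$$c\,\frac{\partial\log R}{\partial c}=\frac d{\sqrt{d^2-c^2}}-\frac a{\sqrt{a^2-c^2}}.$$

This has the sign of $a-d=\delta\lambda_n-\lambda_1$. There are two cases.

*Case 1: $\delta\kappa<1$.* Here $R<1$, and $R$ decreases strictly until $c$ has passed beyond $p$. Some overestimation is better than both exact estimation and any underestimation.

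*Case 2: $\delta\kappa\ge1$.* Here $(1+\delta)\lambda_n\ge2d$, so $R\ge1$ for every $c$. Underestimation lowers $R$ when $\delta\kappa>1$, but in the worst case it only slows the divergence.

The decisive point $(1+\delta)\lambda_n$ is real, so both conclusions hold with real errors. To get past $\delta=1/\kappa$, the centre must be moved.

To optimize over all parameters, put $X=(1+R)/(1-R)$ for $R<1$. Since $\log(1/R)=2\tanh^{-1}(1/X)$, about $X/2$ steps reduce the residual by a factor $e$ when $X$ is large. Let $t_1<t_2$ be the real vertices of $E_R$. By (2.5),

$$ht_1=(1-R)(1-\beta/R),\qquad ht_2=(1+R)(1+\beta/R).$$

With $Y=(1+\beta/R)/(1-\beta/R)$, it follows that $XY=t_2/t_1$ and $X-Y=2a_2/t_1$. Hence

$$X=\frac{a_2}{t_1}+\sqrt{\frac{a_2^2}{t_1^2}+\frac{t_2}{t_1}}. \tag{3.2}$$

**THEOREM 4** *Let $B$ be symmetric positive definite. Let $X_*$ be the infimum of $X$ over all parameters with $R<1$, and put $\xi=\delta\kappa/(1-\delta)$. Then*

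$$X_*\ge\xi+\sqrt{\xi^2+\kappa\,\frac{1+\delta}{1-\delta}}. \tag{3.3}$$

*If $\delta\kappa\ge1$, the choice $\ell,u=\lambda_n\mp c$, with $c^2=(\lambda_n-(1-\delta)\lambda_1)^2-\delta^2\lambda_n^2$, gives*

$$X\le\xi+\sqrt{\xi^2+\frac{2\kappa}{1-\delta}}. \tag{3.4}$$

*As $\kappa\to\infty$, we have $X_*/\sqrt\kappa\to1$ if and only if $\delta\sqrt\kappa\to0$.*

*Proof* The ellipse $E_R$ contains $(1-\delta)\lambda_1$, $(1+\delta)\lambda_n$ and $(1+i\delta)\lambda_n$. So $t_1\le(1-\delta)\lambda_1$, $t_2\ge(1+\delta)\lambda_n$ and $a_2\ge\delta\lambda_n$. Now (3.3) follows from (3.2).

For (3.4), consider the ellipse with centre $\lambda_n$ and semi-axes $a_1=\lambda_n-(1-\delta)\lambda_1>a_2=\delta\lambda_n$. It contains the last disc. For the first disc, $p+\eta=a_1$ and

$$p(p+\eta)=a_1^2-\delta\lambda_1a_1\ge a_1^2-\delta^2\lambda_n^2=c^2.$$

By Lemma 4, this ellipse is the smallest one with these foci containing the first disc. It is therefore $E_R$. Its vertices satisfy $t_1=(1-\delta)\lambda_1$ and $t_2<2\lambda_n$, which gives (3.4).

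By (3.3), $X_*\ge\delta\kappa+\sqrt\kappa$, so the last condition is necessary. For sufficiency, take

$$\theta=(\delta\sqrt\kappa)^{1/3},\qquad\ell=\lambda_1/(1+\theta^2),\qquad u=(1+\theta^2)\lambda_n.$$

For $j=1,n$ we have $c^2-(d-\lambda_j)^2=\theta^2\lambda_j(\lambda_n-\ell)$. Lemma 4 then gives $a_2/c\le(\delta/\theta)\sqrt{\kappa/(\kappa-1)}$. By (3.1),

$$\log\frac1R=2\tanh^{-1}\sqrt{\frac\ell u}-\sinh^{-1}\frac{a_2}c\ \ge\ \frac1{\sqrt\kappa}\left[\frac2{1+\theta^2}-\theta^2\sqrt{\frac\kappa{\kappa-1}}\right].$$

The bracket tends to $2$, so $X\le(1+o(1))\sqrt\kappa$. □

The bounds (3.3) and (3.4) differ by less than a factor $\sqrt2$. By Lemma 3, (3.3) holds with real errors whenever $\lambda_n$ is a multiple eigenvalue.

For example, let $\kappa=10^4$ and $\delta=10^{-2}$. The optimal exact method has $X=100$, and Theorem 4 gives $243<X_*<276$. This tolerance is a hundred times the limit (2.17).

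## 4. THE SKEW-SYMMETRIC CASE OF THE CHEBYSHEV METHOD

Let $A$ be real and nonsymmetric, and suppose that $M=(A+A^T)/2$ is positive definite. Measure residuals in the norm $\|M^{-1/2}\cdot\|$. Then $B$ becomes the real normal matrix $I-M^{-1/2}NM^{-1/2}$, whose eigenvalues lie on a segment with extreme eigenvalues $1\pm i\sigma$, $\sigma>0$.

The extreme discs have radius $\eta=\delta\sqrt{1+\sigma^2}$, and their convex hull contains $\Omega$. For $\ell,u=1\mp ic$, Lemma 4 and (2.5) give

$$R=\frac{a+\sqrt{a^2-c^2}}{1+\sqrt{1+c^2}},\qquad a=a(\sigma,\eta,c). \tag{4.1}$$

Thus $R<1$ exactly when $a^2-c^2<1$. If $c=\sigma$, then $a=\sigma+\eta$. If $c>\sigma$, then $a^2-c^2\le c^2\eta^2/(c^2-\sigma^2)$. If $\eta\ge1$, the set $\Omega$ meets the imaginary axis. Using Lemma 3(c), we conclude:

**THEOREM 5** *For the skew-symmetric iteration in the weighted norm, (4.1) is the exact worst-case factor, for real as well as complex errors. With the exact estimate $c=\sigma$, we have $R<1$ if and only if*

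$$\delta<1-\frac\sigma{\sqrt{1+\sigma^2}}. \tag{4.2}$$

*Parameters with $R<1$ exist if and only if*

$$\delta<\frac1{\sqrt{1+\sigma^2}}, \tag{4.3}$$

*and then every $c>\sigma/\sqrt{1-\eta^2}$ will serve.* □

For large $\sigma$, overestimation raises the admissible tolerance from about $1/(2\sigma^2)$ to about $1/\sigma$. The earlier bound cannot detect this. For foci $1\mp ic$, condition (2.16) requires

$$\eta\le\epsilon<\sqrt{1+c^2}-\max(c,\sigma)\le\sqrt{1+\sigma^2}-\sigma,$$

which is (4.2) again.

The larger tolerance costs only a constant factor in speed. Fix $\eta<1$ and take $c=\sigma(1-\eta^{2/3})^{-1/2}$. For large $\sigma$, the second case of Lemma 4 applies, and

$$\log\frac1R=\sinh^{-1}\frac1c-\sinh^{-1}\frac{\eta^{2/3}}c\ \sim\ \frac{(1-\eta^{2/3})^{3/2}}\sigma.$$

For the exact method with $c=\sigma$, the corresponding quantity is asymptotic to $1/\sigma$.

## 5. THE GENERAL INEXACT SECOND-ORDER RICHARDSON METHOD

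In the Richardson method, the coefficients $\omega_{k+1}$ of (2.1) are replaced by their limit $1+\beta$. Golub and Overton stated their Theorem 3 for a symmetric iteration with overestimated spectrum. Lemma 1 needs neither restriction.

Set $r_k=r_0$ for $k<0$. Then $(\mathcal Lr)_k=B(r_k+g_k)$ for every integer $k$, where

$$g_k=-r_0\quad(k<0),\qquad g_0=\frac{q_0-\beta r_0}{1+\beta},\qquad g_k=q_k\quad(k>0).$$

For $R<1$, we repeat the proof of Lemma 2(b), keeping the terms with $k=0$. This gives, for $m\ge1$,

$$\|r_m\|\le\left[K^2-1+\frac{(\delta+|\beta|)^2}{\delta^2(1+\beta)^2}\right]^{1/2}R^m\|r_0\|. \tag{5.1}$$

For $R\ge1$, Lemma 2(a) applied to $r_k-r_0$ gives $\|r_m\|=O(mR^m)\|r_0\|$, uniformly over admissible runs.

For the lower bound, use $v$ and $g$ as in (2.11), with $\rho(\lambda)=R$. Now $r_0=v$ and $r_1=(\zeta_1+\zeta_2)v/(1+\beta)$. Hence

$$r_k=\big(\gamma\zeta_1^k+(1-\gamma)\zeta_2^k\big)v,\qquad\gamma=\frac{\zeta_1(1-\zeta_2^2)}{(1+\beta)(\zeta_1-\zeta_2)}.$$

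Since $|\zeta_2|<1$, we have $\gamma\ne0$. We have proved:

**THEOREM 6** *For nonsingular $A$ and $M$, the worst-case asymptotic factor of the inexact second-order Richardson method, over complex errors, is the number $R$ in (2.6). If $R<1$, every run satisfies (5.1).* □

The statements about $R$ in Sections 3 and 4 therefore apply to this method as well.

## 6. ON THE TOTAL COST OF THE INNER ITERATIONS

We adopt the cost model of Golub and Overton, in which an inner solve takes a number of steps proportional to $\log(1/\delta)$. The asymptotic work per digit is then proportional to

$$W=\frac{\log(1/\delta)}{\log(1/R)}.$$

**THEOREM 7** *Let $B$ be symmetric positive definite. As $\kappa\to\infty$, the infimum of $W$ over all $\delta,\ell,u$ with $R<1$ is $(\tfrac14+o(1))\sqrt\kappa\log\kappa$. Under the restriction (2.17), it is $(\tfrac12+o(1))\sqrt\kappa\log\kappa$.*

*Proof* By (3.3), $X\ge\max(\sqrt\kappa,2\xi)$. In particular, $W=(\tfrac12+o(1))X\log(1/\delta)$ uniformly.

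Put $\delta_0=\kappa^{-1/2}\log\kappa$. For $\delta\le\delta_0$,

$$X\log(1/\delta)\ge\sqrt\kappa\log(1/\delta_0)=(\tfrac12+o(1))\sqrt\kappa\log\kappa.$$

The function $\delta\log(1/\delta)/(1-\delta)$ increases on $(0,1)$. So for $\delta\ge\delta_0$ we have $X\log(1/\delta)\ge2\kappa\delta_0\log(1/\delta_0)$, which is larger still. By Theorem 4, the lower bound is attained asymptotically at $\delta=\kappa^{-1/2}/\log\kappa$.

Under (2.17) we have $X\log(1/\delta)\ge\sqrt\kappa\log\kappa$, and $\delta=1/(2\kappa)$ attains this asymptotically. □

In this model, leaving the range covered by the earlier bound halves the total work.

## 7. AN EXTREMAL EXAMPLE

When $\beta=0$, the upper bound of Theorem 1 reads $G_k\le KR^k$. We show that equality can occur with real data of order two.

Let $0<\delta<S<1$ and $\ell=u=1$. Define

$$D=\sqrt{1-\delta^2},\qquad t=\frac{S^2-\delta^2}{D^2},\qquad\gamma=\frac{tD}\delta,\qquad M=I,\qquad A=\begin{bmatrix}1&-\gamma\\0&1-t\end{bmatrix}.$$

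For $\lambda=1-\zeta$ we have $\rho(\lambda)=|\zeta|$. The Hermitian matrix $Q=(\lambda I-A)^*(\lambda I-A)-\delta^2A^*A$ has entries

$$Q_{11}=|\zeta|^2-\delta^2,\qquad Q_{12}=\gamma(\delta^2-\bar\zeta),\qquad Q_{22}=\gamma^2D^2+|\zeta-t|^2-\delta^2(1-t)^2.$$

Expanding the determinant gives

$$\det Q=\big(|\zeta|^2-S^2\big)\big(|\zeta-t|^2+(1-t)(t-\delta^2)\big).$$

Since $0<t<S$, the second factor is at least $(S-t)^2+(1-t)(t-\delta^2)=2t(1-S)>0$ when $|\zeta|\ge S$. Thus $Q$ is positive definite for $|\zeta|>S$ and singular for $|\zeta|=S$. It follows that $R=S$.

Write $T_k$ and $U_k$ for the values at $S$, with $U_{-1}=0$, and set

$$r_k=S^k\begin{bmatrix}(SD/\delta)U_{k-1}\\T_k\end{bmatrix},\qquad q_k=S^k\begin{bmatrix}-\delta DU_k\\D^2U_k-T_k\end{bmatrix}.$$

The identities

$$\delta D+\gamma D^2=S^2D/\delta,\qquad(1-t)D^2=1-S^2,\qquad T_k-(1-S^2)U_k=ST_{k+1}$$

show that $r_{k+1}=r_k-A(r_k+q_k)$. Since $U_k-T_k=SU_{k-1}$,

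$$\|q_k\|^2=S^{2k}\big[D^2(U_k-T_k)^2+\delta^2T_k^2\big]=\delta^2\|r_k\|^2.$$

So the run is admissible. Writing $R=\cos\varphi$, we find

$$\frac{\|r_k\|}{\|r_0\|}=R^k\sqrt{K^2\sin^2k\varphi+\cos^2k\varphi}.$$

If $\varphi=\pi/(2m)$, the upper bound in (2.12) is an equality at step $m$. If $\varphi/\pi$ is irrational, then $\sup_kG_k^{\mathbb R}/R^k=K$.

## 8. CONCLUSIONS

The worst-case factor of the inexact Chebyshev and Richardson methods, over complex errors, is obtained by applying the classical ellipse construction to $\Omega$ in place of the spectrum. When this factor is below one, the residual at every step is bounded with a constant that involves neither the dimension nor the eigenvectors. With suitable parameters, both methods can tolerate much larger inner errors than the bound of Golub and Overton indicates.

Two questions are not settled here. One is the best constant in (2.12) when $\beta\ne0$. The other is the exact factor under real errors for an individual real pair outside the cases of Lemma 3.
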